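\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}

\title{\textbf{Near-optimal diagnosis with few query groups}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In query learning with query groups, an algorithm names one of $n$ groups of queries, and a user answers a randomly chosen query from that group. We study how well the expected number of queries can be minimized when the groups are few but large. First, we show that exact optimization for group identification is PSPACE-complete, already with two query groups. Second, we give a policy that is within a factor $1+\eps$ of the optimal adaptive policy and runs in time $2^{O(n\eps^{-4}\log^2(n/\eps))}$ times a fixed polynomial. Thus the logarithmic barrier for approximating decision trees disappears when the number of groups is bounded. Under randomized Gap-ETH, the dependence on $n$ is optimal up to the logarithms in the exponent. Third, we prove the same guarantee for the Bayes risk under arbitrarily correlated persistent noise and arbitrary losses, assuming only that likelihoods can be evaluated. This includes the finite-horizon sequential design of experiments, with $n$ experiments and any number of hypotheses.
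\end{abstract}

\section{Introduction}

A first responder who must identify a toxic chemical can check only a few symptoms before acting. A decision support system can choose those symptoms well, but a symptom chosen by a machine may be one that the responder cannot readily assess. Bellala, Bhavnani and Scott \cite{bbs} proposed to share the choice. The system suggests a category, such as respiratory symptoms, and the user picks a question within it. Their database has $298$ chemicals and $79$ symptoms, but only $10$ categories.

Formally, an unknown object $\theta$ is drawn from a known prior on $M$ objects, and $N$ binary queries are partitioned into $n$ groups. When a group is suggested, the user answers a random unanswered query in it. The goal is to identify the object, or the class to which it belongs, with the fewest queries on average. The algorithms of \cite{bbs} are greedy, and that paper asks whether they have guarantees like the logarithmic bound of Dasgupta \cite{dasgupta}. When every query is its own group, a logarithmic factor cannot be avoided in polynomial time unless $\mathrm P=\mathrm{NP}$ \cite{chakaravarthy}.

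The purpose of query groups, however, is that there are few of them. This regime is not covered by the hardness result, and it is not solved by dynamic programming either. The user can leave exponentially many different sets of queries unanswered, and a diagnosis can last $N$ steps. Cycling through the groups loses a factor of at most $n$. In this paper we show that almost nothing need be lost.

First, we show that few groups do not make the exact problem easy. Group identification is PSPACE-complete with two query groups, even if one of them contains a single query.

Second, we give an approximation scheme. For every $\eps>0$ it comes within a factor $1+\eps$ of the optimum, in time $f(n,\eps)$ times a polynomial whose degree depends on neither $n$ nor $\eps$. For fixed $\eps$, the function $f$ is $2^{O(n\log^2 n)}$, and we show that $2^{\Omega(n)}$ is needed under a standard hypothesis. A corollary removes the dependence on the prior, another question raised in \cite{bbs}.

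Third, we show that the scheme needs almost none of the structure of the model. Responses may carry persistent errors with any correlations, the user's choices may depend on the object, and wrong decisions may carry arbitrary losses. This is our main result, Theorem \ref{thm:main}.

The scheme rests on a reduction of the planning depth. The optimal risk is a formula in which expectations and minima are nested $N$ deep. We show that it is approximated within a factor $1+\eps$ by a formula whose depth depends only on $n$ and $\eps$, and we evaluate that formula by simulation.

\subsection{Prior and related work}

Finding an optimal decision tree is NP-hard \cite{hyafil}. Logarithmic approximations are known for object identification \cite{dasgupta,gnr,zhuo,szyfelbein} and for group identification \cite{gkr,bbs2,cls}, and they are the best possible in general \cite{chakaravarthy}. Szyfelbein and Dereniowski \cite{precedence} study queries whose order is constrained in advance, rather than drawn at random. For noisy responses, the guarantees of \cite{chk,jnnr,gjl} are at least logarithmic and depend on parameters of the noise. In the sequential design of experiments, the classical results give optimality in a limit, as the cost of an observation tends to zero \cite{chernoff,nj}. We know of no earlier approximation scheme for query groups, or for the general problem of Theorem \ref{thm:main}.

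Finite-horizon partially observed decision processes are PSPACE-complete \cite{pt}. Theorem \ref{thm:pspace} differs in that the hidden state never changes and the algorithm controls only one stopping time. Sparse sampling \cite{kmn} plans in time independent of the number of states but exponential in the horizon. Goldberg and Chen \cite{gc} approximate optimal stopping problems by nested expectations of bounded depth, but there the algorithm does not choose what to observe. The schemes of \cite{flx,ss} treat probing problems with independent items.

Several of our tools are borrowed. Geometrically growing batches appear in bandit algorithms \cite{acf}. Cutting time at randomly shifted geometric scales is the method of Sitters \cite{sitters} for minimum latency problems. The marks of Section \ref{sec:marks} are related to stopping at random intervention times \cite{dw}. The estimator of Appendix II is multilevel Monte Carlo \cite{giles}, applied recursively as in \cite{mlp}. What we add is a way to make the time scales nearly independent when the policy learns as it goes, even if rare and costly outcomes link distant scales.

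\subsection{Notation}

We follow \cite{bbs}. The objects $\theta_1,\dots,\theta_M$ have positive prior probabilities $\Pi$ and labels $y_1,\dots,y_M$, and objects with different labels differ on some query. \emph{Group identification} asks for the label with certainty. \emph{Object identification} is the case of distinct labels. The query groups $Q^1,\dots,Q^n$ have sizes $N_1,\dots,N_n$. When $Q^i$ is suggested, the user picks an unanswered $q\in Q^i$ with probability proportional to a given $p_i(q)>0$.

The user's order within each group may be drawn in advance. Let the \emph{answer} $X_{i,t}$ consist of the $t$-th query chosen in $Q^i$ and its response, and let $X$ be the array of all answers. A \emph{state} $s$ consists of counts $x_1,\dots,x_n$ and the values of $X_{i,t}$ for $t\le x_i$. We identify a state with the event that these values occur, and consider only states of positive probability. We often use the following fact: if a procedure arrives at $s$ by reading only answers in $s$ and tossing its own coins, then the conditional law of $(\theta,X)$ is still $\Pr(\cdot\mid s)$.

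A \emph{policy} chooses groups adaptively and eventually stops with a decision. We write $K$ for the number of queries it asks. Its decision tree may be exponentially large, so its running time means the total computation during one diagnosis. Policies may toss coins of rational bias. The input size, which is at least $M+N$, is denoted by $|I|$. Throughout, $0<\eps\le1/2$.

\section{Exact optimization under group queries}

In \cite[Section 5]{bbs}, group identification under group queries is described as NP-complete, because it contains the ordinary decision tree problem. That argument gives NP-hardness. The problem is in fact not in NP unless $\mathrm{NP}=\mathrm{PSPACE}$.

\begin{thm}\label{thm:pspace}
For group identification under group queries with uniform $p_i$, deciding whether the minimum of $\E[K]$ is at most a given rational number is PSPACE-complete. This holds even with two labels and two query groups, one of which contains a single query.
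\end{thm}
\begin{proof}
See Appendix I.
\end{proof}

In these instances the only choice is when to ask the single query. The proof shows that even deciding whether to ask it first is PSPACE-hard.

\section{Group identification under few query groups}

Once a small relative error is allowed, the picture changes completely.

\begin{thm}\label{thm:ident}
For object or group identification under $n$ query groups, there is a randomized policy that always returns the correct label, has $\E[K]$ at most $1+\eps$ times the minimum, and runs in time
\begin{equation}\label{eq:time}
2^{O(n\eps^{-4}\log^2(n/\eps))}\,|I|^{O(1)}.
\end{equation}
\end{thm}
\begin{proof}
Apply Theorem \ref{thm:main} below, with the labels as decisions, loss $0$ for the correct label and loss $\infty$ for any other.
\end{proof}

For fixed $\eps$, the time is polynomial even if $n$ grows like $\log|I|/(\log\log|I|)^2$. The next result shows that this is close to the limit. It assumes randomized Gap-ETH \cite{dinur,mr}: for some constants $c,\delta>0$, no randomized algorithm running in time $O(2^{ch})$ distinguishes satisfiable 3-CNF formulas with $h$ clauses from those in which every assignment violates at least $\delta h$ clauses.

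\begin{thm}\label{thm:lower}
Under randomized Gap-ETH, there is a constant $\eps>0$ for which the time in Theorem \ref{thm:ident} cannot be replaced by $2^{o(n)}|I|^{O(1)}$.
\end{thm}
\begin{proof}
Form the usual graph with a triangle for each clause and an edge between each pair of contradictory literals. It has $n=3h$ vertices. Its smallest vertex cover has size $2h$ in the first case and at least $(2+\delta)h$ in the second.

Make each vertex a query in its own group. One object answers ``no'' to everything and has label $1$ and prior $1-1/n$. Each edge is an object of label $2$ that answers ``yes'' exactly at its endpoints. Asking a vertex cover always determines the label, and on the first object every correct policy must ask a vertex cover. Take $\eps=\delta/8$ and simulate the policy on that object. If the formula is satisfiable and $h$ is large, we obtain a cover of expected size at most $2h(1+\eps)/(1-1/n)\le(2+\delta/2)h$. By Markov's inequality its size is below $(2+\delta)h$ with constant probability. A constant number of runs therefore distinguishes the two cases.
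\end{proof}

The prior can also be dispensed with. Let $V$ be the infimum of $\max_\theta\E[K\mid\theta]$ over randomized policies that always return the correct label.

\begin{cor}
There is such a policy with $\max_\theta\E[K\mid\theta]\le(1+\eps)V$ and running time \eqref{eq:time}.
\end{cor}
\begin{proof}
We may assume that there are at least two labels, so $V\ge1$. We use multiplicative weights \cite{ahk}, starting from equal weights. In round $t$, let $\Pi_t$ be the normalized weights. Simulate the policy of Theorem \ref{thm:ident} for the prior $\Pi_t$ once on each object $\theta$, record the number of queries $K_t(\theta)\le N$, and multiply the weight of $\theta$ by $1+\eps K_t(\theta)/N$. Comparing one final weight with the total gives
\[
(1-\eps)\sum_tK_t(\theta)\le\sum_t\langle\Pi_t,K_t\rangle+\eps^{-1}N\ln M .
\]
Also $\E\langle\Pi_t,K_t\rangle\le(1+\eps)V$. After $\lceil\eps^{-2}N\ln M\rceil$ rounds, use the policy of a uniformly random round. It satisfies $(1-\eps)\E[K\mid\theta]\le(1+\eps)V+\eps$ for every $\theta$. Rescaling $\eps$ finishes the proof.
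\end{proof}

\section{Query learning with persistent noise and general losses}

With noise, certainty may be impossible or too expensive, and the policy must also decide when to stop.

\begin{defn}
A \emph{diagnosis problem with $n$ groups} consists of a prior on $M$ objects, a finite set of decisions $d$ with losses $L(d,\theta)\in[0,\infty]$, and, for each object, an arbitrary joint law of the answers $X_{i,t}$, $1\le i\le n$, $1\le t\le N_i$. The possible values of each answer are listed, and $\Pr(s\mid\theta)$ is rational and computable in polynomial time for every state $s$. The \emph{risk} of a policy is $\E[K+L(d,\theta)]$. Its minimum, assumed finite, is denoted by $\OPT$.
\end{defn}

No independence is required within or between groups. Finite losses are rationals written in binary, so they may be exponentially large.

\begin{thm}\label{thm:main}
For every diagnosis problem with $n$ groups, there is a randomized policy with risk at most $(1+\eps)\OPT$ and running time \eqref{eq:time}.
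\end{thm}
\begin{proof}
The policy is constructed below. Its risk is bounded in Appendix I and its running time in Appendix II.
\end{proof}

\begin{cor}
Theorem \ref{thm:ident} remains true under both persistent noise models of \cite[Section 6]{bbs}.
\end{cor}
\begin{proof}
In those models, a pattern of $e\le e_{\max}$ errors among the error-prone queries has probability proportional to $(p/(1-p))^e$, and the full response vector determines the object. Suppose that $s$ disagrees with $\theta$ on $e_0$ queries, all of them error-prone, and that $h$ error-prone queries remain. Then $\Pr(s\mid\theta)$ is proportional to the probability of the user's choices times $\sum_{e\le e_{\max}-e_0}\binom he(p/(1-p))^{e+e_0}$, as in \cite[Appendix II]{bbs}. If $s$ disagrees with $\theta$ on any other query, it is zero. So Theorem \ref{thm:main} applies.
\end{proof}

Chernoff's sequential design of experiments \cite{chernoff} is the case in which $X_{i,1},X_{i,2},\dots$ are independent repetitions of the $i$-th experiment. Theorem \ref{thm:main} covers any finite horizon. If the horizon is infinite and the losses are at most $L_{\max}$, then by Markov's inequality stopping after $\lceil L_{\max}/\eps\rceil$ observations loses a factor of at most $1+\eps$. The scheme then applies in time polynomial in $L_{\max}$.

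From now on we assume that $k=1/\eps$ is an integer.

\subsection{Bounding the losses}

Let $\bar L(d,X)=\E[L(d,\theta)\mid X]$, and let $\lambda(X)=\min_d\bar L(d,X)$ be the loss that remains when every query has been answered. Give each decision the \emph{modified loss}
\[
L'(d,X)=(1+\eps)\bar L(d,X)-\lambda(X)\ \ge0 .
\]
Add a decision \emph{finish}, which asks all remaining queries and then takes the best original decision. Its modified loss is $N$, and its queries are not otherwise counted. Let $\OPT'$ be the least modified risk. Let $\ell(s)\in[0,N]$ be the least expected modified loss of a decision at $s$, and let $d(s)$ minimize $\E[L(d,\theta)\mid s]$. Then $\ell(s)$ is attained by \emph{finish} or by $d(s)$.

\begin{lemma}\label{lem:loss}
(a) The risk of a policy is at most its modified risk plus $\E\lambda$, and $\OPT'+\E\lambda\le(1+\eps)\OPT$.

(b) Given $s$, one can sample in polynomial time a variable $\xi_s\in[0,2N/\eps]$ with $\ell(s)=\min\{N,\E\xi_s\}$. Either $\E\xi_s$ is the expected modified loss of $d(s)$, or $\xi_s$ is the constant $2N$.
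\end{lemma}
\begin{proof}
See Appendix I.
\end{proof}

\subsection{Stages}

Pad every group with blank answers, so that counts may exceed $N_i$. Let $\gamma=nk$, draw a shift $\sigma$ uniformly from $\{0,\dots,k-1\}$, and set
\[
u_0=0,\qquad u_j=\gamma^{\sigma+(j-1)k},\qquad T_j=\gamma u_j\qquad(j\ge1).
\]
Let $J$ be the first index with $u_J\ge N$, so that $J=O(1+\log N)$. The \emph{checkpoint} $S_j$ is the state in which every count equals $u_j$. We write $s\preceq S_j$ if every count of $s$ is at most $u_j$. Checkpoints are useful because their joint law does not depend on the policy.

\begin{defn}
For $0\le j<J$, \emph{stage $j$} starts at $S_j$. At a state $s$ with counts $x_i$ it offers the following actions.
\begin{itemize}
\item \emph{Extend} a group $i$ with $x_i<T_{j+1}$. Its count rises to $\lfloor(1+\eps)(x_i+1)\rfloor$, but not beyond $u_{j+1}$ if $x_i<u_{j+1}$. The charge $c_i(s)$ is the increase, and the resulting random state is denoted by $s^i$.
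\item \emph{Stop} and take a decision. The charge is $\ell(s)$.
\item \emph{Pass} to the checkpoint $S_{j+1}$. The charge is $nu_{j+1}=\eps T_{j+1}$.
\end{itemize}
The last two actions end the stage. Let $a_j=a_j(S_j)$ be the least expected total charge of stage $j$, and let $\ell_j=\ell(S_j)$.
\end{defn}

A stage ignores any answers beyond $S_j$ that earlier stages obtained, until it extends a group to include them. The user is never asked for a known or blank answer, so the charges bound the number of real queries.

In each group, every extension but at most one multiplies $x_i+1$ by more than $1+\eps$. Since $T_{j+1}\le\gamma^{k+1}(u_j+1)$, a stage contains at most
\[
D=O\big(n\eps^{-2}\log(n/\eps)\big)
\]
extensions, however many queries it asks.

\subsection{Refunds and marks}\label{sec:marks}

A stage that minimizes only its own charge treats the future as free. It may then pay to detect a rare and costly case that no later query can resolve. We correct this by refunding, at a stop, the cost that would otherwise have been incurred later. If each refund referred to the next stage, the definitions would be nested $J$ stages deep. Instead, refunds refer to the next \emph{marked} checkpoint, and a checkpoint is likely to be marked only if its stage matters relative to the current loss.

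Let $\eta=\eps/(2J(D+3)(n+2))$. For $1\le j<J$, use fresh coins to compute from $S_j$ nonnegative estimates $\hat a_j$ and $\hat\ell_j$, each with mean absolute error at most $\eta$. Mark $j$ with probability $\phi=\hat a_j/(\hat a_j+\eps\hat\ell_j)$, where $0/0=1$. Always mark $J$. Let $\mu_j=\Pr(j\text{ is marked}\mid S_j)$. Taking expectations in the identity $(1-\phi)\hat a_j=\eps\phi\hat\ell_j$ gives
\begin{equation}\label{eq:balance}
\big|(1-\mu_j)a_j-\eps\mu_j\ell_j\big|\le2\eta\qquad(1\le j<J).
\end{equation}

Let $\tau(j)$ be the first marked index after $j$. We define functions $U^r_j$ of $S_j$ for $0\le r\le k^2$. Put $U^0_j=\ell_j$ and $U^r_J=\ell_J$. For $r\ge1$ and $j<J$, let $W^r_j=U^{r-1}_{\tau(j)}(S_{\tau(j)})$ and
\begin{align}
A^r_j(s)&=\min\Big\{\ \ell(s)-\one[s\preceq S_{j+1}]\,\E[W^r_j\mid s],\quad nu_{j+1},\quad\min_i\big(c_i(s)+\E[A^r_j(s^i)\mid s]\big)\Big\},\label{eq:A}\\
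C^r_j&=\E\Big[W^r_j+\sum_{j\le h<\tau(j)}A^r_h(S_h)\ \Big|\ S_j\Big],\qquad U^r_j=\min\{\ell_j,C^r_j\}.\label{eq:U}
\end{align}
The inner minimum in \eqref{eq:A} is over the groups that may be extended. Thus $A^r_j$ is the optimal value of stage $j$ with refunds. The essential feature of \eqref{eq:U} is that the stages between two marks are added rather than nested. The resulting policy is summarized below.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Staged Lookahead Algorithm (SLA)}
\begin{enumerate}
\item If some original decision has prior expected loss at most $1$, take it. Otherwise draw $\sigma$ and set $j=0$, $r=k^2$.
\item If $j$ is marked, decrease $r$ by one. If $j$ is marked or $j=0$, stop when $r=0$, or $j=J$, or $\ell_j\le C^r_j$.
\item Starting from $S_j$, take minimizing actions in \eqref{eq:A} until the action is stop or pass.
\item After a pass, increase $j$ by one, draw its mark, and return to step 2.
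\end{enumerate}
To stop at $s$, take $d(s)$ if $\E\xi_s\le N$, and \emph{finish} otherwise. Every comparison uses fresh estimates with mean absolute error at most $\eta$.
\end{minipage}}
\end{center}

Its analysis consists of two lemmas, both proved in Appendix I.

\begin{lemma}\label{lem:upper}
If SLA does not end in step 1, then for each shift $\sigma$ its modified risk is at most $U^{k^2}_0+\eps$.
\end{lemma}

\begin{lemma}\label{lem:lower}
The average of $U^{k^2}_0$ over $\sigma$ is at most $(1+13\eps)\OPT'+2\eps$.
\end{lemma}

\section{Conclusions and Future work}

The difficulty of approximating an optimal diagnosis is governed by the number of options offered to the algorithm. With a bounded number of query groups, the optimum can be approached arbitrarily closely in polynomial time, whatever the numbers of objects and queries, the noise and the losses. Attaining it exactly is PSPACE-hard.

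The constants in \eqref{eq:time} are far too large for practice, and we report no experiments. We do not know whether the dependence on $1/\eps$ can be made polynomial for fixed $n$, or whether the logarithms in the exponent can be removed. We also do not know whether Theorem \ref{thm:pspace} holds for object identification.

\section*{Appendix I -- Proofs}

\subsection*{Proof of Theorem \ref{thm:pspace}}

Let $f(s)=0$ if $s$ determines the label. Otherwise let $f(s)=\Pr(s)+\min_i\sum_{s'}f(s')$, where $i$ ranges over unexhausted groups and $s'$ over the results of one more query from $Q^i$. The minimum of $\E[K]$ is the value of $f$ at the empty state. The recursion has depth at most $N$, and all values are multiples of $1/(\Delta N!)$, where $\Delta$ is a common denominator of $\Pi$. So the problem is in PSPACE.

For hardness, let $\Psi$ be a quantified Boolean formula with variables $z_1,\dots,z_g$, whose quantifier-free part is a circuit of fan-in two with at least one gate. We proceed in three steps.

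\emph{Step 1: a weighted tree.} We use the standard device of guessing truth values, which makes the correct guess unique. Introduce Boolean variables in the following order. For $j=1,\dots,g$ come $b^0_j,b^1_j,z_j,c_j$. Then comes one variable for each gate, in topological order with the output last. Put $c_0=1$ and impose these constraints:
\begin{itemize}
\item $c_{j-1}=b^0_j\wedge b^1_j$ if $z_j$ is universal, and $c_{j-1}=b^0_j\vee b^1_j$ if it is existential;
\item $c_j=b_j^{z_j}$;
\item each gate variable is computed correctly from its inputs, and the output equals $c_g$.
\end{itemize}
Each constraint involves at most four variables. Call the variables $v_1,\dots,v_h$. An assignment $\rho$ to $v_1,\dots,v_t$ is \emph{legal} if it violates no constraint whose variables it all assigns. Put $w_h=1$, put $w_t=-1$ if $v_{t+1}$ is some $z_j$, and put $w_t=0$ otherwise. For legal $\rho$ of length $t$, define
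\[
F(\rho)=\max\Big\{0,\ w_t+\sum_{\rho'}F(\rho')\Big\},
\]
where $\rho'$ ranges over the legal extensions of $\rho$ by one variable. Then $F(\emptyset)$ is the largest value of $\sum_{\rho\in\mathcal T}w_{|\rho|}$ over prefix-closed families $\mathcal T$ of legal assignments, including the empty family.

We claim that if $\rho$ ends at $c_j$, then $F(\rho)$ is $1$ when $c_j$ is the truth value of $\Psi$ with $z_1,\dots,z_j$ fixed by $\rho$, and is $0$ otherwise. For $j=g$, the gate variables are forced, and the full assignment is legal exactly when $c_g$ is correct. Suppose that the claim holds for $j$. A legal assignment ending at $b^1_j$ then has value
\[
\max\{0,\,-1+\one[b^0_j\text{ is correct}]+\one[b^1_j\text{ is correct}]\}=\one[\text{both are correct}].
\]
The unique correct pair is legal exactly when $c_{j-1}$ is correct. Summing over pairs proves the claim for $j-1$. Hence $F(\emptyset)=\one[\Psi\text{ is true}]$.

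\emph{Step 2: a stopping problem.} Let $Q^1$ consist of the $2h$ literals and one further element $q_*$, so $N_1=2h+1$. For $Z\subseteq Q^1$, let $e_t(Z)$ indicate that $Z$ contains a literal of $v_t$, with $e_0=1$ and $e_{h+1}=0$. Let $\mathrm{bad}(Z)$ be the total number of
\begin{itemize}
\item variables with both literals in $Z$;
\item indices $t$ with $e_t(Z)<e_{t+1}(Z)$;
\item pairs of a constraint and a violating assignment to its variables whose literals all lie in $Z$.
\end{itemize}
Then $Z$ is the set of literals of a legal assignment exactly when $q_*\notin Z$ and $\mathrm{bad}(Z)=0$. Write $(a)_t$ for the falling factorial, let $H=\sum_{t=0}^h(N_1)_{t+1}$, and define
\[
P(Z)=\one[q_*\notin Z]\Big((N_1^2+1)H\,\mathrm{bad}(Z)-\sum_{t=0}^hw_t\,(N_1)_{t+1}\,\big(e_t(Z)-e_{t+1}(Z)\big)\Big).
\]
Let $Z_t$ be the set of the first $t$ elements in a uniformly random order of $Q^1$. We claim that
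\begin{equation}\label{eq:stop}
\min_{\tau}\ \E\sum_{t<\tau}\frac{P(Z_t)}{N_1-t}=-F(\emptyset),
\end{equation}
where $\tau\le N_1$ ranges over stopping times.

Consider the first time at which $Z_t$ is not legal. If $q_*\in Z_t$, all further terms vanish. Otherwise the current term is at least $N_1H$, and each of the fewer than $N_1$ later terms is at least $-H$. In both cases stopping is optimal. We may therefore describe $\tau$ by the prefix-closed family of legal assignments at which it continues. An assignment of length $t$ in this family is reached with probability $1/(N_1)_t$, and its term is $-w_t(N_1)_t$. This proves \eqref{eq:stop}.

Let $\chi_A(Z)=\one[A\cap Z=\emptyset]$. The function $P$ is $\chi_{\{q_*\}}$ times a sum of functions that each depend on at most four elements. So in polynomial time we can find integers $P_A$ with $P=\sum_{1\le|A|\le5}P_A\chi_A$.

\emph{Step 3: an identification problem.} The query groups are $Q^1$ and $Q^2=\{q^\circ\}$. We name an object by the set of queries to which it answers ``yes''. Let $\alpha=1+\max_A|P_A|$. With $A$ ranging over subsets of $Q^1$, the objects are:
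\begin{itemize}
\item $\emptyset$, with label $1$ and weight $1$;
\item $A\cup\{q^\circ\}$ for $|A|\le4$, with label $2$ and weight $\alpha$;
\item $A$ for $1\le|A|\le5$, with label $2$ and weight $\beta_A=\alpha-P_A/|A|>0$.
\end{itemize}
The prior is the weight divided by the total weight $\Omega$. Every singleton is an object, so the label is determined exactly when a ``yes'' has been heard or all queries have been answered. A decision tree is therefore given by a stopping time $\tau$, the number of ``no'' answers from $Q^1$ after which it asks $q^\circ$.

The object $\emptyset$ needs $N$ queries. The object $A\cup\{q^\circ\}$ needs $\sum_{t\le\tau}\chi_A(Z_t)$, and the object $A$ needs $\chi_A(Z_\tau)+\sum_{t\le N_1}\chi_A(Z_t)$. Up to a term that does not depend on $\tau$,
\[
\Omega\,\E[K]=\E\Big[\sum_{t\le\tau}f_1(Z_t)+f_2(Z_\tau)\Big],\qquad f_1=\alpha\sum_{|A|\le4}\chi_A,\qquad f_2=\sum_{1\le|A|\le5}\beta_A\chi_A .
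\]
For $t<N_1$ we have
\[
(N_1-t)\,\E[\chi_A(Z_{t+1})\mid Z_t]=(N_1-t-|A|)\chi_A(Z_t)=\sum_{q\in Q^1\setminus A}\chi_{A\cup\{q\}}(Z_t).
\]
Applying the last expression to $f_1$ and the middle one to $f_2$ gives
\[
(N_1-t)\,\E[f_1(Z_{t+1})+f_2(Z_{t+1})-f_2(Z_t)\mid Z_t]=\sum_{1\le|A|\le5}|A|(\alpha-\beta_A)\chi_A(Z_t)=P(Z_t).
\]
Let $K_0$ be the number of queries when $\tau=0$. By \eqref{eq:stop}, the minimum of $\E[K]$ equals $\E[K_0]-\one[\Psi\text{ is true}]/\Omega$. Finally, $\E[K_0]$ is computable in polynomial time, since its conditional values on the three kinds of objects are $N$, $1$ and $1+(N_1+1)/(|A|+1)$. \qed

\subsection*{Proof of Lemma \ref{lem:loss}}

(a) The decision of a policy depends only on $X$ and its coins, so $L$ may be replaced by $\bar L$ in the risk. We have $\bar L\le L'+\lambda$, and \emph{finish} costs at most $N+\lambda$. This gives the first claim. The second follows by evaluating an optimal original policy, using $L'+\lambda=(1+\eps)\bar L$.

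(b) Compute $m=\E[L(d(s),\theta)\mid s]$ exactly. The expected modified loss of $d(s)$ is $(1+\eps)m-\E[\lambda\mid s]$, which is at least $\eps m$. If $m\ge N/\eps$, take $\xi_s=2N$. If $m=0$, take $\xi_s=0$.

Otherwise draw $\theta$ with probability $\Pr(\theta\mid s)L(d(s),\theta)/m$. Then draw $X$ given $\theta$ and $s$, one answer at a time. The law of $X$ is $\Pr(X\mid s)\bar L(d(s),X)/m$. Put
\[
\xi_s=m\Big(1+\eps-\frac{\lambda(X)}{\bar L(d(s),X)}\Big).
\]
Since $0\le\lambda\le\bar L$, this lies in $[0,2N/\eps]$ and has mean $(1+\eps)m-\E[\lambda\mid s]$. \qed

\subsection*{Proof of Lemma \ref{lem:upper}}

Regard all marks as drawn in advance, each with its own coins. Let $\cG_j$ be generated by $S_j$ and the marks up to $j$. Given $S_j$, these marks are independent of $X$ and of the later marks. We first show that
\begin{equation}\label{eq:bounds}
0\le U^r_j\le\ell_j,\qquad0\le A^r_j(s)\le\ell(s),\qquad A^r_j(S_j)\le a_j .
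\end{equation}
Suppose that the first bound holds for $r-1$. Let $s\preceq S_{j+1}$, and let $d$ attain $\ell(s)$. The event $s$ belongs to $\cG_{j+1}$, the index $\tau(j)>j$ is a stopping time, and $\ell_h\le\E[L'(d,X)\mid\cG_h]$ for each $h$. Hence
\[
0\le\E[W^r_j\mid s]\le\E[\ell_{\tau(j)}\mid s]\le\ell(s).
\]
So the refunded charge of a stop lies in $[0,\ell(s)]$, and \eqref{eq:bounds} follows for $r$.

Now consider an \emph{extended run} of SLA, with separate coins for each stage. It differs from the real run in one respect. If stage $j$ stops at a state $s\not\preceq S_{j+1}$, the extended run pays the modified loss of its decision and then goes on to $S_{j+1}$ at no further charge. Its cost is the sum of its extension charges, pass charges and modified losses. All of these are nonnegative and the real run is an initial part, so it suffices to bound this cost.

Let $I_j$ indicate that stage $j$ stops at a state $s\preceq S_{j+1}$. Counts never decrease within a stage, so $I_j$ is determined by $S_{j+1}$ and the coins. Therefore arrival of the extended run at a checkpoint, and the value of $r$ there, are determined by that checkpoint and the coins. It follows that, conditionally on the extended run being at a state $s$ of a given stage with a given $r$, the law of $X$ is $\Pr(\cdot\mid s)$.

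Call the \emph{regret} of a choice the true value of the chosen option minus that of the best option. A choice compares at most $n+2$ estimates, so its expected regret is at most $(n+2)\eta$. There are at most $J(D+3)+1$ choices, so the expected total regret is at most $\eps$. Call cost minus regret the \emph{net cost}.

We show by downward induction on $j$ that the expected net cost from step 3 of stage $j$ onwards is at most $C^r_j$. By the induction hypothesis, which is not needed if $j+1=J$, the expected net cost after arrival at $S_{j+1}$ is at most
\[
Y=\mu_{j+1}U^{r-1}_{j+1}+(1-\mu_{j+1})C^r_{j+1}=\E\Big[W^r_j+\sum_{j<h<\tau(j)}A^r_h(S_h)\ \Big|\ S_{j+1}\Big],
\]
where the term with $C^r_{j+1}$ is absent if $j+1=J$. By \eqref{eq:bounds}, $Y\ge\E[W^r_j\mid S_{j+1}]$, so $\E[I_jY\mid S_j]\ge\E[I_jW^r_j\mid S_j]$. Summing \eqref{eq:A} along the stage shows that the expected net cost of stage $j$ itself is $A^r_j(S_j)+\E[I_jW^r_j\mid S_j]$. The total is therefore at most
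\[
A^r_j(S_j)+\E[I_jW^r_j+(1-I_j)Y\mid S_j]\le A^r_j(S_j)+\E[Y\mid S_j]=C^r_j .
\]
This completes the induction. Including step 2 at $j=0$, the expected net cost is at most $U^{k^2}_0$. \qed

\subsection*{Proof of Lemma \ref{lem:lower}}

Fix an optimal deterministic policy $\pi^*$ for the modified problem. Let it end at the state $s^*$, after $K^*\le N$ queries, with modified loss $L^*$. Let $j^*<J$ be the least $j\ge0$ with $s^*\preceq S_{j+1}$. The event $\{j^*\ge j\}$ is determined by $S_j$. Also $K^*\ge u_{j^*}$, and the inequality is strict if $j^*\ge1$.

\emph{Step 1: imitating $\pi^*$ in one stage.} On the event $\{j^*\ge j\}$, play stage $j$ as follows. Simulate $\pi^*$ from its beginning for at most $T_{j+1}$ queries. Whenever it needs an answer that is not in the current state, extend that group. This is allowed, because the missing answer has index $x_i+1\le T_{j+1}$. Stop if $\pi^*$ stops, and pass otherwise. Let $G_j$ be the total charge, with $L^*$ in place of $\ell(s)$ at a stop. This replacement can only raise the expected charge, since the state of such a stop determines the decision of $\pi^*$.

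If $j=j^*$, then $K^*\le nu_{j+1}\le T_{j+1}$, so the simulation stops. The cap on extensions keeps its state $\preceq S_{j+1}$, so it earns the refund. If $j<j^*$, any state at which it stops contains $s^*$ and earns no refund. Thus, on $\{j^*\ge j\}$,
\begin{equation}\label{eq:imitate}
a_j\le\E[G_j\mid\cG_j],\qquad A^r_j(S_j)\le\E\big[G_j-\one[j=j^*]\,W^r_j\mid\cG_j\big].
\end{equation}

\emph{Step 2: the total charge.} Let $G=\E\sum_{j\le j^*}G_j$ and $K_j=\min\{K^*,T_{j+1}\}$. Suppose that $t_i$ of the first $K_j$ queries of $\pi^*$ are in group $i$. That group is extended in stage $j$ only if $t_i>u_j$, and its count then ends at most at $(1+\eps)t_i$. So the extensions cost at most $(K_j-u_j)^++\eps K_j$. A pass, if there is one, costs $\eps T_{j+1}=\eps K_j$.

The $T_j$ grow by a factor of at least $4$, and $T_j\le u_{j+1}/2$. Hence
\[
\sum_{j\le j^*}K_j\le2K^*+\sum_{1\le j<j^*}T_j\le3K^*.
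\]
Call the intervals $(u_j,T_j]$, $j\ge1$, \emph{gaps}. The term $(K_j-u_j)^+$ is the length of $(u_j,T_{j+1}]\cap(0,K^*]$. These terms therefore sum to at most $K^*$ plus the length of the part of $(0,K^*]$ that lies in gaps. The loss $L^*$ is charged in stage $j^*$. It is charged in an earlier stage $j$ only if $K^*$ lies in the gap $(u_{j+1},T_{j+1}]$.

The gaps are the intervals $(\gamma^e,\gamma^{e+1}]$ with $e\ge0$ and $e\equiv\sigma\pmod k$. So each number lies in a gap for at most one of the $k$ shifts. Averaging over $\sigma$,
\begin{equation}\label{eq:G}
\E_\sigma G\le(1+7\eps)\E K^*+(1+\eps)\E L^*\le(1+7\eps)\OPT'.
\end{equation}

\emph{Step 3: unrolling the recursion.} Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the marked indices, with $\tau_q=\infty$ once they run out. For $0\le q\le k^2$ put
\[
\Phi_q=\E\big[\one[\tau_q\le j^*]\,U^{k^2-q}_{\tau_q}\big],\qquad\text{and let}\qquad R=\sum_{j^*<h<\tau(j^*)}a_h .
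\]
Fix $q<k^2$ and $r=k^2-q$. On the event $\{\tau_q=j\le j^*\}$, which belongs to $\cG_j$, bound $U^r_j$ by $C^r_j$ and expand it using \eqref{eq:U}. The event $\{j\le h<\tau(j)\}$ belongs to $\cG_h$, and on it $W^r_h=W^r_j$. Bound $A^r_h(S_h)$ by \eqref{eq:imitate} if $h\le j^*$, and by $a_h$ if $h>j^*$. If $j^*<\tau(j)$, the refund at $h=j^*$ cancels the term $W^r_j$ of \eqref{eq:U}. Otherwise that term contributes to $\Phi_{q+1}$. Hence
\[
\Phi_q\le\Phi_{q+1}+\E\sum_{\tau_q\le h<\tau_{q+1},\ h\le j^*}G_h+\E\big[\one[\tau_q\le j^*<\tau_{q+1}]\,R\big].
\]
Summing these inequalities gives
\begin{equation}\label{eq:unroll}
U^{k^2}_0=\Phi_0\le G+\E R+\Phi_q\qquad\text{for every }1\le q\le k^2 .
\end{equation}
The two directions of \eqref{eq:balance} control the last two terms.

\emph{Step 4: a mark comes soon after $\pi^*$ stops.} Let $E_h$ be the event that $j^*<h$ and no index strictly between $j^*$ and $h$ is marked. It is determined by $S_h$ and the earlier marks. By \eqref{eq:balance},
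\[
\E R=\sum_{h<J}\E[\one_{E_h}(1-\mu_h)a_h]\le\eps\sum_{h<J}\E[\one_{E_h}\mu_h\ell_h]+2J\eta\le\eps\,\E\ell_{\tau(j^*)}+2J\eta .
\]
The event $\{\tau(j^*)=h\}$ belongs to $\cG_h$. On it, $S_h$ determines the decision of $\pi^*$, so $\ell_h\le\E[L^*\mid\cG_h]$. Since $2J\eta\le\eps$, we get $\E R\le\eps\OPT'+\eps$.

\emph{Step 5: few marks matter before $\pi^*$ stops.} By \eqref{eq:bounds}, \eqref{eq:balance} and \eqref{eq:imitate},
\[
\sum_{q=1}^{k^2}\Phi_q\le\E\sum_{1\le j\le j^*}\mu_j\ell_j\le k\,\E\sum_{1\le j\le j^*}(a_j+2\eta)\le k(G+\eps).
\]
So $\Phi_q\le\eps(G+\eps)$ for some $q$. Then \eqref{eq:unroll} gives $U^{k^2}_0\le(1+\eps)G+\eps\OPT'+2\eps$. The lemma follows from \eqref{eq:G}, since $(1+\eps)(1+7\eps)+\eps\le1+13\eps$. \qed

\subsection*{Proof of the risk bound in Theorem \ref{thm:main}}

If some decision has prior expected loss at most $1$, taking the best such decision at once is optimal, and we do so in step 1. Otherwise $\OPT\ge1$. By Lemmas \ref{lem:upper} and \ref{lem:lower}, the modified risk of SLA is at most $(1+13\eps)\OPT'+3\eps$. By Lemma \ref{lem:loss}(a), its risk is at most
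\[
(1+13\eps)(\OPT'+\E\lambda)+3\eps\le(1+13\eps)(1+\eps)\OPT+3\eps\le(1+24\eps)\OPT .
\]
Running SLA with $k=\lceil24/\eps\rceil$ gives the stated bound. \qed

\section*{Appendix II}

\subsection*{Computing the lookahead values}

Plain nested sampling would raise $N$ to a power equal to the depth of the recursion. The following multilevel estimator avoids this.

Consider quantities $F(v)\in[0,\Lambda]$ indexed by nodes $v$. At a leaf, $F(v)$ is known. At any other node,
\[
F(v)=\varphi_v\big(\E F(v_1),\dots,\E F(v_b)\big),
\]
where $b=b(v)\ge1$, the random nodes $v_1,\dots,v_b$ can be sampled given $v$, and $\varphi_v$ is $1$-Lipschitz for the $\ell_1$ norm on $\mathbb R^b$. Suppose that numbers $\kappa(v)\ge1$ satisfy $\kappa(v)\ge7b(v)\kappa(v')$ whenever $v'$ is a possible value of some $v_a$. A \emph{step} is one sample of a node, or one evaluation of a leaf or of some $\varphi_v$.

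\begin{lemma}\label{lem:mlmc}
For $0<\eta\le\Lambda$, the $b$ expectations at $v$ can be estimated with total mean absolute error at most $\eta$ in $\kappa(v)(2\Lambda\kappa(v)/\eta)^5$ steps. The same then holds for $F(v)$.
\end{lemma}
\begin{proof}
We construct estimators $\hat F_l(v)$, $l\ge0$, that have root mean square error at most $\Lambda\kappa(v)2^{-l}$ and take at most $\kappa(v)32^l$ steps. Put $\hat F_0=0$. At a leaf, put $\hat F_l=F$ for $l\ge1$.

At another node we use induction, and write $\kappa'=\kappa(v)/(7b)$. Fix $a\le b$. For each $i=1,\dots,l$, average $16^{l-i}$ independent copies of $\hat F_i(v_a)-\hat F_{i-1}(v_a)$, where the two terms of a copy use the same sample of $v_a$. Estimate $\E F(v_a)$ by the sum of these $l$ averages.

The mean of this sum is $\E\hat F_l(v_a)$, so its bias is at most $\Lambda\kappa'2^{-l}$. One copy at level $i$ has $L^2$ norm at most $3\Lambda\kappa'2^{-i}$, so the $i$-th average has standard deviation at most $3\Lambda\kappa'2^{-l}2^{i-l}$. The root mean square error of the sum is thus at most $7\Lambda\kappa'2^{-l}$. These errors add up over $a$ to at most $\Lambda\kappa(v)2^{-l}$. Applying $\varphi_v$ defines $\hat F_l(v)$. The number of steps is at most
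\[
1+b\sum_{i=1}^l16^{l-i}\cdot3\kappa'32^i\le7b\kappa'32^l=\kappa(v)32^l .
\]
It remains to take $l=\lceil\log_2(\Lambda\kappa(v)/\eta)\rceil$.
\end{proof}

We apply the lemma with $\Lambda=2N/\eps$, which bounds all values by Lemma \ref{lem:loss}(b) and \eqref{eq:bounds}. There are three kinds of internal nodes.
\begin{itemize}
\item A node $\ell(s)$ has $b=1$, and its children are the sampled values of $\xi_s$.
\item A node $A^r_j(s)$ has $b\le n+2$: the value $\ell(s)$, the refund and the extensions.
\item A node $U^r_j$ has $b\le J+2$: the value $\ell_j$, the mean of $W^r_j$, and the means of $\one[h<\tau(j)]A^r_h(S_h)$ for $j\le h<J$. When the indicator vanishes, the sampled child is a leaf of value zero.
\end{itemize}
Each $\varphi_v$ is a minimum of sums with coefficients $0$ or $\pm1$, so it has the required Lipschitz property. A chain of nodes contains at most $k^2$ nodes $U^r_j$ with $r\ge1$, at most $k^2(D+1)$ nodes $A^r_j(s)$, and one node $\ell(s)$. We may therefore take all $\kappa(v)$ to be at most
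\[
\kappa=7\Big(7(J+2)\,\big(7(n+2)\big)^{D+1}\Big)^{k^2}.
\]

To sample a child, we draw $X$ given the current state, which takes polynomial time, and then draw at most $J$ marks. A mark needs estimates of $\ell_j$ and $a_j$. Since $a_j$ obeys \eqref{eq:A} without refunds, neither involves marks. Both are obtained from a separate application of Lemma \ref{lem:mlmc}, with negative estimates replaced by zero.

SLA makes $O(JD)$ choices. Every estimate is formed from rationals of polynomial length by minima and dyadic linear combinations, so its length is polynomial in $|I|$ and the number of steps. The total time is therefore $(\kappa\Lambda|I|/\eta)^{O(1)}$. Here $\Lambda/\eta$ is polynomial in $N$, $n$ and $1/\eps$. The inequality $y^a\le a^ae^y$ gives $(J+2)^{k^2}\le k^{2k^2}e^{J+2}$, and $e^{J+2}$ is polynomial in $N$. Finally,
\[
\big(7(n+2)\big)^{(D+1)k^2}=2^{O(n\eps^{-4}\log^2(n/\eps))}.
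\]
This proves the time bound \eqref{eq:time} and completes the proof of Theorem \ref{thm:main}. \qed

\end{document}
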